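# Distributed Identification with Binary-Valued Observations: Weaker Excitation and the Sharp One-Way Communication Constant

Claude

*Autonomous unpublished manuscript*

**Abstract** A connected network of binary sensors is to identify a parameter in $\mathbb R^m$. The parameter lies in a known compact convex set, the regressors are bounded and adapted, and the noise densities are known and bounded below on the working interval. In this setting Wang, Zhao and Zhang gave the bound $O(\log r_t/\lambda_t)$ on the squared error, where $r_t$ is the total regressor energy and $\lambda_t$ is the least eigenvalue of the pooled Gram matrix. Their sensors exchange real matrices at every step. Under the same assumptions, we construct an algorithm whose error bound is never of larger order, and which converges under a strictly weaker excitation condition. For any prescribed $\varepsilon>0$, each link almost surely carries at most $(m(m+1)/4+\varepsilon)\log_2 r_t+O(1)$ bits in each direction up to time $t$. We also prove that the constant $m(m+1)/4$ cannot be lowered on a one-way link whose receiver does not use arrival times, even if only the original error bound is required.

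**Keywords** Binary-valued observations, communication cost, cooperative excitation, distributed parameter estimation.

## 1 Introduction

A sensor that reports only whether its output exceeds a threshold learns little from each measurement, and it may see only some directions of the unknown parameter. Cooperation can make up for this, but transmission uses scarce energy and bandwidth. It is therefore natural to ask how much excitation a network of such sensors needs, and how many bits they must exchange.

For real-valued observations, Lai and Wei [2] bounded the error of least squares without persistent excitation (PE), and Xie, Zhang and Guo [3] extended the bound to networks. For binary observations, Zhang, Zhao and Guo [4] treated a single sensor. Wang, Zhao and Zhang [1] combined the methods of [3, 4] and gave the network rate $O(\log r_t/\lambda_t)$. They suggested that, for bounded regressors, $\log r_t=o(\lambda_t)$ might be the weakest condition for convergence. Guo and Zhang [5] recently obtained the same rate when observations are flipped with known probabilities. The network algorithms in [1, 3, 5] send a real vector and a real matrix over every link at every step.

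Related work falls into two groups. The first refines centralized estimation. Asymptotically efficient recursions for Gaussian noise are given in [6] under a non-PE condition and in [7] under PE. For nonrandom regressors and smooth links, [8] studies offline estimation from pooled data when only $\lambda_t\to\infty$.

The second group reduces communication. Event-triggered and quantized estimators are developed in [9–11]. In particular, [10] achieves a polynomially decaying average data rate for real-valued measurements under cooperative PE. In linear bandits, determinant triggers give logarithmically many exchanges of real matrices [12], and logarithmic bit counts are possible with coordinated actions [13]. The order of the bit cost of solving one distributed linear system is studied in [14]. To our knowledge, none of these results gives the rate of [1] with logarithmically many bits for feedback regressors known only to their own sensor, or determines the leading constant of that cost.

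The difficulty is that a sensor must describe its information matrix as well as its estimate. This matrix may be arbitrarily ill-conditioned, and its eigenvectors may keep turning. The contributions of this paper are as follows.

- Under the assumptions of [1], the squared error is bounded by $O(1/\mu_t)$, where $\mu_t\ge\lambda_t/(n\log r_t)$ and $n$ is the number of sensors. In $\mu_t$, each direction may be excited by a different sensor at a different time, and each sensor is charged only the logarithm of its own energy. This gives convergence under a condition strictly weaker than that of [1].
- The same algorithm uses at most $(m(m+1)/4+\varepsilon)\log_2r_t+O(1)$ bits per link and direction up to time $t$. The leading coefficient does not depend on the network, and no excitation is required.
- The coefficient $m(m+1)/4$ is optimal for one-way schemes that do not use arrival times. If replies are allowed, we show only that the order $\log r_t$ remains necessary.

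Section 2 gives the model and the algorithm. Section 3 states the results, and Section 4 proves them. Section 5 works out two examples, and Section 6 lists open questions.

## 2 Problem Formulation

### 2.1 Some Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|x\|_H^2=x^{\mathrm T}Hx$, and $\mathbf e_1,\dots,\mathbf e_m$ for the coordinate vectors. Matrix inequalities refer to the positive semidefinite order. A sequence of positive definite matrices $\{H_t\}$ is *$\kappa$-monotone*, where $\kappa\ge1$, if $I\le\kappa H_t$ and $H_\tau\le\kappa H_t$ for all $\tau\le t$. Sums of $\kappa$-monotone sequences are $\kappa$-monotone.

A *summary* is a pair $(H,x)$ with $H$ positive definite and $x\in\mathbb R^m$. Summaries are fused by
$$\bigoplus_a(H_a,x_a)=(H,x),\qquad H=\sum_aH_a,\qquad x=H^{-1}\sum_aH_ax_a .$$
Expanding the squares shows that, for every $\theta$,
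$$\|x-\theta\|_H^2=\sum_a\|x_a-\theta\|_{H_a}^2-\sum_a\|x_a-x\|_{H_a}^2\le\sum_a\|x_a-\theta\|_{H_a}^2. \tag{1}$$

The sensors $1,\dots,n$ are the vertices of an undirected graph $\mathcal G$. A message sent over an edge arrives one step later.

### 2.2 Observation Model

Sensor $i$ knows its own regressors $\varphi_{k,i}\in\mathbb R^m$ and observes
$$s_{k+1,i}=I_{\{\varphi_{k,i}^{\mathrm T}\theta+d_{k+1,i}\le C\}},\qquad k\ge0, \tag{2}$$
where $C$ is a known threshold and $d_{k+1,i}$ is noise. Let $\{\mathcal F_k\}$ be a filtration.

**Assumption 1** The parameter $\theta$ lies in a known compact convex set $\Omega\subset\mathbb R^m$. Put $\overline\theta=\max_{\eta\in\Omega}\|\eta\|$.

**Assumption 2** Each $\varphi_{k,i}$ is $\mathcal F_k$-measurable, and $\|\varphi_{k,i}\|\le\overline\varphi$ for a constant $\overline\varphi>0$.

**Assumption 3** Each $d_{k+1,i}$ is $\mathcal F_{k+1}$-measurable and independent of $\mathcal F_k$. It has a known distribution function $F_i$, whose density is at least a known $\underline f>0$ on $(C-\overline\theta\overline\varphi,\,C+\overline\theta\overline\varphi)$.

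**Assumption 4** Any two sensors are joined by a path in $\mathcal G$.

**Remark 1** These are the assumptions of [1], with the independence from $\mathcal F_k$ that is used there made explicit. In [1], $\overline\varphi$ may be random. The density bound forces $2\overline\theta\,\overline\varphi\underline f\le1$, so outside the trivial case $\Omega=\{0\}$ one may replace $\overline\varphi$ by its essential supremum.

Define
$$V_{t,i}=I+\sum_{k<t}\varphi_{k,i}\varphi_{k,i}^{\mathrm T},\qquad r_{t,i}=\mathrm e+\sum_{k<t}\|\varphi_{k,i}\|^2,$$
$$\lambda_t=\lambda_{\min}\Big(\sum_{i=1}^nV_{t,i}\Big),\qquad r_t=\mathrm e+\sum_{i=1}^n\sum_{k<t}\|\varphi_{k,i}\|^2.$$
Since the regressors are bounded, $\lambda_t$ and $r_t$ agree with the corresponding quantities in [1] up to constant factors.

### 2.3 Distributed Projection Algorithm with Coded Fusion

**Definition 1** (see [4]) For positive definite $Q$, let $\Pi_Q\{x\}$ be the point of $\Omega$ nearest to $x$ in the norm $\|\cdot\|_Q$.

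By convexity, $\|\Pi_Q\{x\}-\theta\|_Q\le\|x-\theta\|_Q$.

An integer $z$ is transmitted as a sign bit followed by the Elias delta code [15] of $1+|z|$. This code is prefix-free, and its length is at most
$$\log_2(1+|z|)+2\log_2\big(1+\log_2(1+|z|)\big)+2. \tag{3}$$

**Definition 2** (Triangular coder) Fix $\Gamma>2^m$. Both ends of a link hold an upper triangular matrix $R$, a vector $c$ and a scale $\sigma$, initially $(R,c,\sigma)=(I,0,1)$. The output of the coder is the summary $(R^{\mathrm T}R,c)$. Given an input summary $(H,x)$, the sender does nothing if $\det H\le\Gamma\det(R^{\mathrm T}R)$. Otherwise the following steps are taken.

(a) Factor $H=L^{\mathrm T}L$, with $L$ upper triangular and with positive diagonal, and put $A=RL^{-1}$. Choose integers $\ell_1,\dots,\ell_m$ with
$$A_{pp}/(16m)<2^{-\ell_p}\le A_{pp}/(8m).$$

(b) Define the rounding of $v\in\mathbb R^m$ to be $v+A\zeta$. Here $\zeta_m,\dots,\zeta_1$ are chosen in this order, and $\zeta_p$ is a number of least modulus that makes the $p$th coordinate of $v+A\zeta$ an integer multiple of $2^{-\ell_p}$.

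(c) Double $\sigma$ as often as needed to obtain $\|R(x-c)\|\le\sigma$. Round each column of $A$ to obtain $\widehat A$, and round $R(x-c)/\sigma$ to obtain $\widehat v$.

(d) Send the number of doublings in unary, followed by the integers $\ell_p$, $2^{\ell_p}\widehat A_{pq}$ for $q\ge p$, and $2^{\ell_p}\widehat v_p$, for $p=1,\dots,m$. Both ends update $\sigma$, then set $c\leftarrow c+\sigma R^{-1}\widehat v$, and then set $R\leftarrow\widehat A^{-1}R$.

Fix a spanning tree of $\mathcal G$, and let $\mathcal N_i$ be the set of neighbors of $i$ in the tree. Each direction $i\to j$ of a tree edge has its own coder. Its output at time $t$ is denoted by $\mathcal M_t^{i\to j}$, with $\mathcal M_{-1}^{i\to j}=(I,0)$. The other edges are not used. All ties are broken by fixed rules.

**Algorithm 1** Sensor $i$ starts from $\check\theta_{0,i}\in\Omega$ and $Q_{0,i}=I$.

1: *Estimation.* Update
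$$Q_{k+1,i}=Q_{k,i}+\underline f\,\varphi_{k,i}\varphi_{k,i}^{\mathrm T},$$
$$\check\theta_{k+1,i}=\Pi_{Q_{k+1,i}}\Big\{\check\theta_{k,i}+Q_{k+1,i}^{-1}\varphi_{k,i}\big(F_i(C-\varphi_{k,i}^{\mathrm T}\check\theta_{k,i})-s_{k+1,i}\big)\Big\}.$$

2: *Selection.* Call $t$ a record time if $t=0$, or if $\det Q_{t,i}$ exceeds twice its value at the previous record time. At a record time, store each row $a^{\mathrm T}$ of $(Q_{t,i}/\log r_{t,i})^{1/2}$ with the label $a^{\mathrm T}\check\theta_{t,i}$. Among the rows stored up to time $t$, choose $m$ that form a matrix $G_{t,i}$ of largest absolute determinant. With $b_{t,i}$ the vector of their labels, put
$$W_{t,i}=G_{t,i}^{\mathrm T}G_{t,i},\qquad\vartheta_{t,i}=G_{t,i}^{-1}b_{t,i}.$$

3: *Transmission.* At time $t$, for each $j\in\mathcal N_i$, give the coder of $i\to j$ the input
$$(W_{t,i},\vartheta_{t,i})\oplus\bigoplus_{h\in\mathcal N_i\setminus\{j\}}\mathcal M_{t-1}^{h\to i}.$$

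4: *Fusion.* The estimate $\widehat\theta_{t,i}$ is the vector part of
$$(W_{t,i},\vartheta_{t,i})\oplus\bigoplus_{h\in\mathcal N_i}\mathcal M_{t-1}^{h\to i}.$$

**Remark 2** Several ingredients are borrowed. Step 1 is the single-sensor case of the recursion in [1], which comes from [4]. The rows chosen in Step 2 form a barycentric spanner [16], and the logarithmic discount recalls weighted least squares [17]. Fusion on a tree is classical [18]. The coder uses a determinant trigger as in [12], zooming as in [19], and back substitution as in nearest-plane rounding [20]. Its new feature is that the costs of successive Cholesky updates telescope to the optimal total.

**Remark 3** A matrix-weighted mean of points of $\Omega$ can leave $\Omega$. For example, fusing $(\operatorname{diag}(1,\eta),\mathbf e_1)$ and $(\operatorname{diag}(\eta,1),\mathbf e_2)$ gives $(1,1)^{\mathrm T}/(1+\eta)$, which is outside the unit ball for small $\eta>0$. We therefore do not rely on [1, Lemma 1], and fused estimates never enter Step 1. Unlike the algorithm of [1], ours needs a spanning tree and stores $O(\log r_{t,i})$ rows at sensor $i$. Local arithmetic is exact in both.

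## 3 Main Results

Let $\widetilde\theta_{t,i}=\widehat\theta_{t,i}-\theta$, and define
$$\mu_t=\min_{\|u\|=1}\ \max_{1\le j\le n}\ \max_{0\le\tau\le t}\frac{u^{\mathrm T}V_{\tau,j}u}{\log r_{\tau,j}}. \tag{4}$$
Taking $\tau=t$ and averaging over $j$ shows that $\mu_t\ge\lambda_t/(n\log r_t)$. The letter $K$ denotes positive constants that may change between occurrences. They depend only on $m,n,\Omega,\overline\varphi,\underline f,\Gamma$ and, where it appears, $\varepsilon$.

**Theorem 1** *Let Assumptions 1–4 hold and let $\Gamma>2^m$. There is a random variable $\xi\ge1$, with $\mathbb P(\xi>1+x)\le n\mathrm e^{-x}$ for $x\ge0$, such that Algorithm 1 almost surely satisfies*
$$\widetilde\theta_{t,i}^{\mathrm T}V_{\tau,j}\widetilde\theta_{t,i}\le K\xi\log r_{\tau,j}\qquad\text{for all }i,j\text{ and all }\tau\le t. \tag{5}$$
*In particular, for all $i$ and $t$,*
$$\|\widetilde\theta_{t,i}\|^2\le\frac{K\xi}{\mu_t}\le nK\xi\,\frac{\log r_t}{\lambda_t}. \tag{6}$$

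**Remark 4** The last expression in (6) is the rate of [1, Theorem 3]. Summing (5) over $j$ with $\tau=t$ gives the counterpart of the weighted error bound in [1, Theorem 1]. The accumulated regret $O(\log r_t)$ of [1, Theorem 2] is retained by predicting with the local estimates $\check\theta_{k,i}$; see Lemma 1.

**Assumption 5** (Directional excitation) Almost surely, for every $u\ne0$ there is a sensor $j$ with
$$\sup_{\tau\ge0}\frac{u^{\mathrm T}V_{\tau,j}u}{\log r_{\tau,j}}=\infty.$$

**Corollary 1** *Under Assumptions 1–5, $\widehat\theta_{t,i}\to\theta$ almost surely for every $i$.*

Indeed, fix $M>0$. The unit vectors for which the double maximum in (4) exceeds $M$ form a relatively open set. These sets increase with $t$ and cover the sphere. By compactness one of them is the whole sphere, so $\mu_t\to\infty$.

**Remark 5** The condition $\log r_t=o(\lambda_t)$ of [1] implies Assumption 5, and Example 2 shows that the converse fails. We do not claim that Assumption 5 is necessary.

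**Theorem 2** *Let Assumptions 1–4 hold and let $\varepsilon>0$. There is $\Gamma$, depending only on $m,n,\varepsilon$, such that the number $B_t^{i\to j}$ of bits that Algorithm 1 sends from $i$ to $j$ up to time $t$ almost surely satisfies*
$$B_t^{i\to j}\le\Big(\frac{m(m+1)}4+\varepsilon\Big)\log_2r_t+\frac12\log_2\xi+K$$
*for every link and every $t$, with $\xi$ as in Theorem 1.*

To state the converse, we describe all schemes on a single one-way link.

**Definition 3** A *one-way scheme* for two sensors consists of measurable rules of the following kind, which may use a shared random seed independent of the noise. By time $t$, sensor 1 has delivered a finite binary string $w_t$, determined by its own regressors and observations so far. Each $w_t$ is a prefix of $w_{t+1}$. Sensor 2 computes an estimate $\widehat\theta_t$ from $t$, $w_t$, and its own regressors and observations so far.

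Memory and computation are unrestricted. The receiver does not use the arrival times of the bits, since otherwise a single bit could carry unboundedly much information. For $n=2$, the link $1\to2$ of Algorithm 1 is such a scheme. We write $|w_t|$ for the length of $w_t$.

**Theorem 3** *Let $\Omega$ have nonempty interior, and let the noises $d_{k,i}$, $i=1,2$, be mutually independent with distribution functions $F_i$. Suppose that a one-way scheme satisfies*
$$\|\widehat\theta_t-\theta\|^2=O(\log r_t/\lambda_t)\quad a.s. \tag{7}$$
*for every $\theta\in\Omega$ and all nonrandom regressors that are bounded by $\overline\varphi$ and satisfy $\log r_t=o(\lambda_t)$. Then, for some such parameter and regressors,*
$$\limsup_{t\to\infty}\frac{|w_t|}{\log_2r_t}\ge\frac{m(m+1)}4\quad a.s.$$

**Remark 6** By Theorems 2 and 3, $m(m+1)/4$ is the infimum of the worst-case leading coefficient over one-way schemes attaining (7). In the coder, $m/2$ of it pays for the estimate and $m(m-1)/4$ for the information matrix.

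**Remark 7** If $w_t$ may also depend on replies from sensor 2, the conclusion of Theorem 3 still holds with $m/2$ in place of $m(m+1)/4$. Give sensor 2 zero regressors, let sensor 1 cycle through $\overline\varphi\mathbf e_1,\dots,\overline\varphi\mathbf e_m$, and draw $\theta$ uniformly from a cube in $\Omega$. The seed and the data of sensor 2 are independent of $\theta$. Given these, strings of length at most $B$ produce at most $2^{B+1}$ estimates. Hence
$$\mathbb P\big(|w_t|\le B,\ \|\widehat\theta_t-\theta\|\le t^{-1/2}\log t\big)\le K2^Bt^{-m/2}\log^mt .$$
By (7), $\mathbb P(|w_t|\le(m/2-\nu)\log_2t)\to0$ for each $\nu>0$. The claim then follows as at the end of Section 4.3.

The coder can carry other local estimates. For nonrandom regressors, this improves the rate further at the price of local storage.

**Theorem 4** *Let Assumptions 1–4 hold with nonrandom regressors, and let each sensor keep its own past data. In Step 2, replace $\log r_{t,i}$ by $1+\log\log r_{t,i}$, and replace $\check\theta_{t,i}$ by the least-norm minimizer over $\Omega$ of the quasi-likelihood criterion*
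$$\Lambda_{t,i}(\eta)=\sum_{k<t}\int_0^{\varphi_{k,i}^{\mathrm T}\eta}\big(s_{k+1,i}-F_i(C-x)\big)\,dx .$$
*Then, for an almost surely finite $\xi$, the bound of Theorem 2 holds, and (5) holds with $1+\log\log r_{\tau,j}$ in place of $\log r_{\tau,j}$. In particular, $\|\widetilde\theta_{t,i}\|^2=O\big((1+\log\log r_t)/\lambda_t\big)$ almost surely.*

## 4 Proofs of the Main Results

We begin with three lemmas, on Step 1, Step 2 and the coder. The first is a time-uniform form of the estimate in [4]. The sensor index is omitted in the first two proofs.

**Lemma 1** *Under Assumptions 1–3, there is $\xi$ with the tail bound in Theorem 1 such that, for all $i$ and $t$,*
$$\|\check\theta_{t,i}-\theta\|_{Q_{t,i}}^2+\sum_{k<t}\big(\varphi_{k,i}^{\mathrm T}(\check\theta_{k,i}-\theta)\big)^2\le K\xi\log r_{t,i}.$$

*Proof* Put
$$J_k=\|\check\theta_k-\theta\|_{Q_k}^2,\qquad\Delta_k=\varphi_k^{\mathrm T}(\check\theta_k-\theta),\qquad\omega_{k+1}=F(C-\varphi_k^{\mathrm T}\theta)-s_{k+1}.$$
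Since $\check\theta_k,\theta\in\Omega$, Assumption 3 gives
$$\Delta_k\big(F(C-\varphi_k^{\mathrm T}\check\theta_k)-F(C-\varphi_k^{\mathrm T}\theta)\big)\le-\underline f\Delta_k^2.$$
The projection inequality and $|F-s_{k+1}|\le1$ now yield
$$\begin{aligned}J_{k+1}&\le J_k+\underline f\Delta_k^2+2\Delta_k\big(F(C-\varphi_k^{\mathrm T}\check\theta_k)-s_{k+1}\big)+\varphi_k^{\mathrm T}Q_{k+1}^{-1}\varphi_k\\&\le J_k-\underline f\Delta_k^2+2\Delta_k\omega_{k+1}+\varphi_k^{\mathrm T}Q_{k+1}^{-1}\varphi_k.\end{aligned} \tag{8}$$
Given $\mathcal F_k$, the variable $\omega_{k+1}$ is centered and lies in an interval of length one. By Hoeffding's lemma, the exponential of
$$Y_t=\sum_{k<t}\Big(2\underline f\Delta_k\omega_{k+1}-\tfrac12\underline f^2\Delta_k^2\Big)$$
is a supermartingale starting at one. Thus $\xi_i=\sup_tY_t\ge0$ satisfies $\mathbb P(\xi_i>x)\le\mathrm e^{-x}$. Moreover,
$$\underline f\varphi_k^{\mathrm T}Q_{k+1}^{-1}\varphi_k=1-\frac{\det Q_k}{\det Q_{k+1}}\le\log\frac{\det Q_{k+1}}{\det Q_k}.$$
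Summing (8) gives
$$J_t+\tfrac12\underline f\sum_{k<t}\Delta_k^2\le4\overline\theta^2+(\xi_i+\log\det Q_t)/\underline f .$$
Since $\log\det Q_t\le K\log r_{t,i}$ and $\log r_{t,i}\ge1$, we may take $\xi=1+\max_i\xi_i$. ∎

**Lemma 2** *Under Assumptions 1–3, $\{W_{t,i}\}$ is $m^2$-monotone, $W_{0,i}=I$, and for all $\tau\le t$,*
$$\|W_{t,i}\|\le Kr_t,\qquad\frac{V_{\tau,i}}{\log r_{\tau,i}}\le KW_{t,i},\qquad\|\vartheta_{t,i}-\theta\|_{W_{t,i}}^2\le K\xi.$$

*Proof* The rows stored at time zero are those of $I$, so $W_0=I$ and $|\det G_t|\ge1$. By maximality and Cramer's rule, every row $a^{\mathrm T}$ stored up to time $t$ is a combination of the rows of $G_t$ with coefficients in $[-1,1]$. Hence
$$aa^{\mathrm T}\le mW_t. \tag{9}$$
Summing (9) over the rows of $G_\tau$ gives $W_\tau\le m^2W_t$. Every stored row has squared norm at most $\|Q_t\|$, which gives the bound on $\|W_t\|$.

Let $\rho$ be the last record time not exceeding $\tau$. Then $Q_\tau\ge Q_\rho$ and $\det Q_\tau\le2\det Q_\rho$, so $Q_\tau\le2Q_\rho$. Summing (9) over the rows stored at time $\rho$ gives
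$$\frac{V_\tau}{\log r_{\tau,i}}\le\frac{KQ_\rho}{\log r_{\rho,i}}\le Km^2W_t.$$
Finally, by Lemma 1 the label of any stored row $a^{\mathrm T}$ is within $\sqrt{K\xi}$ of $a^{\mathrm T}\theta$. Thus $\|\vartheta_t-\theta\|_{W_t}^2=\|b_t-G_t\theta\|^2\le mK\xi$. ∎

The next lemma is deterministic.

**Lemma 3** *Let the coder receive $(H_t,x_t)$, $t\ge0$, where $\{H_t\}$ is $\kappa$-monotone and $\|x_t-\theta\|_{H_t}\le\beta$ for some $\beta\ge\max\{1,\|\theta\|\}$. Let $(S_t,c_t)$ be its output, with $(S_{-1},c_{-1})=(I,0)$.*

*(i) The sequence $\{S_t\}_{t\ge-1}$ is $4\kappa$-monotone, and $(2\kappa)^{-1}S_t\le H_t\le\Gamma(2\kappa)^mS_t$ for $t\ge0$.*

*(ii) For all $t\ge-1$, $\|c_t-\theta\|_{S_t}\le3\sqrt\kappa\,\beta$.*

*(iii) If $\Gamma$ is large enough in terms of $m,\kappa,\varepsilon$, the number of bits sent up to time $t$ is at most*
$$\Big(\frac{m(m+1)}4+\varepsilon\Big)\log_2(2\kappa\|H_t\|)+\log_2(8\sqrt\kappa\,\beta).$$

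*Proof* Consider a transmission with input $(H,x)$, and mark updated values by $+$. Since $A$ is upper triangular, the choice of $\zeta_p$ does not affect coordinates after $p$, and $|\zeta_p|\le1/(16m)$. If the coordinates of $v$ after position $q$ vanish, so do those of $\zeta$. Therefore $\widehat A=A(I+E)$, where $E$ is upper triangular and $\|E\|\le1/16$. Using $A=RL^{-1}$, we obtain
$$R^+=(I+E)^{-1}L,\qquad c^+=x+\sigma^+L^{-1}\zeta\quad\text{with }\|\zeta\|\le1/16.$$
In particular, $R^+$ is upper triangular with positive diagonal, and
$$\tfrac12H\le S^+\le2H,\qquad\|c^+-x\|_H\le\sigma^+/16. \tag{10}$$

(i) Each $S_\tau$ equals $I$ or is at most twice an input matrix received by time $\tau$. Hence
$$S_\tau\le2\kappa H_t\qquad(\tau\le t). \tag{11}$$
If there is a transmission in $(\tau,t]$ and $t'$ is the last one, then $S_\tau\le2\kappa H_{t'}\le4\kappa S_t$. Otherwise $S_\tau=S_t$. As $S_{-1}=I$, this proves $4\kappa$-monotonicity.

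If nothing is sent at time $t$, the eigenvalues of $S_t^{-1}H_t$ are at least $1/(2\kappa)$ and have product at most $\Gamma$. The largest is then at most $\Gamma(2\kappa)^{m-1}$. If a message is sent, (10) applies.

(ii) Put $\sigma_*=8\sqrt\kappa\beta$. We show by induction over transmissions that
$$\sigma\le\sigma_*,\qquad\|c-\theta\|_S\le\sqrt2(\beta+\sigma_*/16). \tag{12}$$
This holds initially. At a transmission, (11) and (12) give
$$\|R(x-c)\|\le\sqrt{2\kappa}\,\beta+\sqrt2(\beta+\sigma_*/16)\le\sigma_*/2.$$
Thus $\sigma^+\le\max\{\sigma,2\|R(x-c)\|\}\le\sigma_*$, and (10) restores the second inequality in (12). Its right side is at most $3\sqrt\kappa\beta$.

(iii) In this part, $K'$ denotes constants depending only on $m$ and $\kappa$. For one transmission put
$$\gamma_p=\log_2(R_{pp}^+/R_{pp})=-\log_2\widehat A_{pp}.$$
By (11), $\|A\|\le\sqrt{2\kappa}$. Hence all entries of $\widehat A$ and $\widehat v$ are bounded by $K'$, and $\gamma_p\ge-K'$. Also $|\ell_p-\gamma_p|\le K'$. The part of the message belonging to row $p$ therefore consists of:

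- the integer $\ell_p$, with $|\ell_p|\le\gamma_p+K'$;
- the diagonal integer, of modulus at most $16m+1$;
- $m+1-p$ further integers $z$, each with $\log_2(1+|z|)\le\gamma_p+K'$.

Let $\nu=\varepsilon/(m(m+1))$. By (3), an integer of the last kind costs at most $(1+\nu)\gamma_p$ bits plus a constant, and $\ell_p$ costs at most $\nu\gamma_p$ bits plus a constant. Apart from one bit per doubling, the message thus has length at most
$$(1+2\nu)\sum_{p=1}^m(m+1-p)\gamma_p+K'', \tag{13}$$
where $K''$ depends only on $m,\kappa,\varepsilon$, and not on $\Gamma$.

Over the transmissions up to time $t$, the numbers $\gamma_p$ sum to $\log_2R_{pp}$ for the current $R$. This is at most $\frac12\log_2\|S_t\|$. By (10), each transmission multiplies $\det S$ by at least $2^{-m}\Gamma>1$. So $\|S_t\|\ge1$, and there are at most $m\log_2\|S_t\|/(\log_2\Gamma-m)$ transmissions. There are at most $\log_2\sigma_*$ doublings. Summing (13) bounds the total number of bits by
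$$\Big(\frac{m(m+1)}4+\frac\varepsilon2+\frac{mK''}{\log_2\Gamma-m}\Big)\log_2\|S_t\|+\log_2\sigma_*.$$
Choose $\Gamma$ so that the third term in the bracket is at most $\varepsilon/2$, and use (11). ∎

### 4.1 Proof of Theorem 1

Set $W_{t,j}=I$ for $t<0$. For a directed tree link, let $\mathcal U$ be the set of sensors on the sender's side, and let $q=|\mathcal U|$. We claim that the input $(H_t,x_t)$ of its coder has $\{H_t\}$ $4^{q-1}m^2$-monotone, and that
$$\|H_t\|\le Kr_t,\qquad\|x_t-\theta\|_{H_t}^2\le K\xi,\qquad W_{t-q,j}\le KH_t\quad(j\in\mathcal U). \tag{14}$$

We use induction on $q$. For $q=1$ the claim is Lemma 2. In general, the input fuses the sender's own summary with the outputs, at time $t-1$, of links whose sending sides have sizes $q'\le q-1$. Apply Lemma 3 to those links.

By Lemma 3(i), their output matrices are $4^{q'}m^2$-monotone and have norm at most $Kr_t$. This gives the monotonicity claim and the first bound in (14). The second bound follows from Lemma 3(ii), Lemma 2 and (1).

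For the third bound, let $j$ lie behind one of those links, with input matrices $H'$ and output matrices $S'$. For $t\ge1$,
$$W_{t-q,j}\le m^2W_{t-1-q',j}\le KH'_{t-1}\le KS'_{t-1}\le KH_t.$$
If $t=0$, or if $j$ is the sender, the bound is immediate from Lemma 2. This proves the claim.

The same argument applies to the summary in Step 4, with $\mathcal U=\{1,\dots,n\}$ and $q=n$. Therefore
$$\widetilde\theta_{t,i}^{\mathrm T}W_{t-n,j}\widetilde\theta_{t,i}\le K\xi\qquad\text{for all }i,j,t.$$
For $\tau\le t$, put $\tau'=\max\{\tau-n,0\}$. Then $V_{\tau,j}\le(1+n\overline\varphi^2)V_{\tau',j}$, and Lemma 2 gives
$$\frac{V_{\tau,j}}{\log r_{\tau,j}}\le\frac{KV_{\tau',j}}{\log r_{\tau',j}}\le KW_{t-n,j}.$$
This proves (5), and (6) follows from the definition (4). ∎

### 4.2 Proof of Theorem 2

By Section 4.1, every coder input is $\kappa$-monotone with $\kappa=4^nm^2$, whatever the value of $\Gamma$. Choose $\Gamma$ according to Lemma 3(iii) for this $\kappa$. By (14), that lemma applies with $\beta=K\sqrt\xi$ and $\|H_t\|\le Kr_t$, which gives the stated bound. ∎

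### 4.3 Proof of Theorem 3

The idea is to let sensor 1 learn $m$ triangular equations for $\theta$, one after another. After the $k$th equation, sensor 2 might already know the last $m-k$ coordinates of $\theta$. Sensor 1 cannot tell, so it must convey all $m-k+1$ free coefficients of that equation.

We need a counting lemma of the kind familiar from list decoding. For $\pi=(\pi_0,\dots,\pi_d)\in\mathbb R^{d+1}$ and $x\in\mathbb R^d$, write $\pi[x]=\pi_0-\sum_{j=1}^d\pi_jx_j$. A cube in $\mathbb R^0$ is a point of volume one.

**Lemma 4** *Let $X\subset\mathbb R^d$ be a cube, let $g:X\to\mathbb R$ be measurable, and let $\delta>0$ and $0<\alpha\le1$. Let $\mathcal P$ be the set of $\pi$ such that $|g(x)-\pi[x]|\le\delta$ on a subset of $X$ of volume at least $\alpha$. Then*
$$\operatorname{vol}(\mathcal P)\le K_X\,\delta^{d+1}\alpha^{-(2d+1)},$$
*where $K_X$ depends only on $X$.*

*Proof* The case $d=0$ is clear. For $d\ge1$, there is $c_X>0$ such that the points of $X$ within distance $c_X\alpha$ of any proper affine subspace have volume at most $\alpha/2$. Call $(x_0,\dots,x_d)\in X^{d+1}$ *separated* if each $x_j$, $j\ge1$, is at distance at least $c_X\alpha$ from the affine hull of its predecessors.

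Consider the pairs formed by a vector $\pi$ and a separated tuple with $|g(x_j)-\pi[x_j]|\le\delta$ for all $j$. For fixed $\pi\in\mathcal P$, choosing the points one at a time shows that such tuples have volume at least $(\alpha/2)^{d+1}$. For a fixed separated tuple, the linear map $\pi\mapsto(\pi[x_j])_{j=0}^d$ has absolute determinant at least $(c_X\alpha)^d$. The corresponding vectors $\pi$ therefore have volume at most $(2\delta)^{d+1}(c_X\alpha)^{-d}$. Tonelli's theorem gives
$$\operatorname{vol}(\mathcal P)\,(\alpha/2)^{d+1}\le\operatorname{vol}(X)^{d+1}(2\delta)^{d+1}(c_X\alpha)^{-d}.\qquad∎$$

*Proof of Theorem 3*

**Step 1: The regressors.** Put $a=\overline\varphi/\sqrt m$ and $N_l=2^{l!}$. Divide time into stages $l=1,2,\dots$, where stage $l$ consists of $2m$ blocks of $N_l^2$ steps. The stage is specified by an index $k_l\in\{1,\dots,m\}$ and an array $U^{(l)}=(U_{kj})_{k<j}$ with entries in $[0,1]$. Let
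$$v_k=\mathbf e_k+\sum_{j>k}U_{kj}\mathbf e_j.$$
In block $j$ with $k_l<j\le m$, sensor 2 uses the regressor $a\mathbf e_j$. In block $m+k$ with $1\le k\le m$, sensor 1 uses $av_k$. All other regressors are zero. Let $t_{l,k}$ be the end of block $m+k$.

For each $k$, the vectors $v_1,\dots,v_k,\mathbf e_{k+1},\dots,\mathbf e_m$ are the rows of a unit triangular matrix whose inverse is bounded in terms of $m$. Hence $\lambda_t\ge N_l^2/K$ for $t\ge t_{l,k_l}$. Also $r_t\le KN_l^2$ throughout stage $l$. During that stage, therefore,
$$\log r_t/\lambda_t\le K\,l!/N_{l-1}^2\to0.$$
So (7) holds for every choice of $\theta$ and of the stage variables.

**Step 2: Randomization.** Choose $\theta$ uniformly from a cube $X=X_1\times\dots\times X_m\subset\Omega$. Choose all $k_l$ and all entries of the $U^{(l)}$ uniformly from their ranges. Take these variables independent of each other, of the noise and of the seed. By (7) and Fubini's theorem, the error at time $t_{l,k_l}$ is almost surely at most
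$$\delta_l=(\log N_l)/N_l$$
for all large $l$.

Fix $l$, and write $U=U^{(l)}$ and $w^{(k)}=w_{t_{l,k}}$. Because the scheme is one-way, these strings do not depend on $k_l$. Let $\widehat\theta^{(k)}$ be the estimate that sensor 2 would produce at time $t_{l,k}$ if $k_l$ were set to $k$, with everything else unchanged. Since $k_l$ is uniform and independent of the other variables,
$$\mathbb P\Big(\max_k\|\widehat\theta^{(k)}-\theta\|>\delta_l\Big)\le m\,\mathbb P\big(\|\widehat\theta_{t_{l,k_l}}-\theta\|>\delta_l\big)\to0. \tag{15}$$

**Step 3: The earlier stages.** Given $\theta$ and the regressors, the observations of one sensor in one block are i.i.d. Bernoulli variables, and different blocks and sensors are independent. For stages before $l$, we may therefore generate each such sequence by drawing its number of ones and then applying an independent uniform permutation. Let $Z$ list these counts. It takes at most
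$$D_l=\prod_{l'<l}(N_{l'}^2+1)^{4m}=N_l^{o(1)}$$
values. Let $\Xi$ collect the permutations, the seed, the earlier stage variables and the noises of stage $l$. Then $\Xi$ is independent of $(\theta,U)$.

Put $\theta_{>k}=(\theta_{k+1},\dots,\theta_m)$, $X_{>k}=X_{k+1}\times\dots\times X_m$, and
$$\pi^{(k)}=(v_k^{\mathrm T}\theta,U_{k,k+1},\dots,U_{km})\in\mathbb R^{m-k+1},$$
so that $\theta_k=\pi^{(k)}[\theta_{>k}]$. For each value of $\Xi$ and each possible value $z$ of $Z$, there are measurable functions $\psi_k,g_k$ such that, on $\{Z=z\}$,
$$w^{(k)}=\psi_k(\pi^{(1)},\dots,\pi^{(k)}),\qquad\widehat\theta^{(k)}_k=g_k(w^{(k)},\theta_{>k}). \tag{16}$$
Let $\mathcal P_k(w)$ be the set in Lemma 4 for the function $g_k(w,\cdot)$ on $X_{>k}$, with $\delta=\delta_l$ and with $\alpha$ to be chosen. In the two estimates below, we fix $\Xi$ and $z$, bound the measure of a set of pairs $(\theta,U)$ under their original uniform law, and then sum over $z$. We never condition on $Z$.

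**Step 4: Counting.** Let $\mathcal A_1$ be the event that, for some $k$,
$$|\widehat\theta_k^{(k)}-\theta_k|\le\delta_l\quad\text{and}\quad\pi^{(k)}\notin\mathcal P_k(w^{(k)}).$$
For fixed $U$, the map $\theta\mapsto(v_1^{\mathrm T}\theta,\dots,v_k^{\mathrm T}\theta,\theta_{>k})$ has determinant one. It sends $X$ into the product of a fixed bounded set and $X_{>k}$. By (16), fixing $U$ and the first $k$ new coordinates fixes both $w^{(k)}$ and $\pi^{(k)}$. If $\pi^{(k)}\notin\mathcal P_k(w^{(k)})$, the values of $\theta_{>k}$ for which the $k$th coordinate is estimated within $\delta_l$ have volume less than $\alpha$. Thus
$$\mathbb P(\mathcal A_1)\le KD_l\,\alpha. \tag{17}$$

Let $\mathcal A_2$ be the event that $|w^{(m)}|\le B$ and $\pi^{(k)}\in\mathcal P_k(w^{(k)})$ for all $k$. Each $w^{(k)}$ is a prefix of $w^{(m)}$, so at most $2^{B+1}(B+1)^m$ tuples of strings can occur. The vector $(\pi^{(1)},\dots,\pi^{(m)})$ has dimension $m(m+1)/2$. By the change of variables above with $k=m$, its density is at most $1/\operatorname{vol}(X)$. Applying Lemma 4 with $d=0,\dots,m-1$ gives
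$$\mathbb P(\mathcal A_2)\le KD_l\,2^B(B+1)^m\,\delta_l^{m(m+1)/2}\,\alpha^{-m^2}. \tag{18}$$

Fix $0<\nu<1$ and take
$$B=\Big(\frac{m(m+1)}2-\nu\Big)\log_2N_l,\qquad\alpha=N_l^{-\nu/(2m^2)}.$$
The right sides of (17) and (18) tend to zero as $l\to\infty$. The event $\{|w^{(m)}|\le B\}$ is contained in the union of $\mathcal A_1$, $\mathcal A_2$ and the event in (15), so its probability tends to zero. Consequently, almost surely, $|w_{t_{l,m}}|>B$ for infinitely many $l$.

Since $\log_2r_{t_{l,m}}\le2\log_2N_l+K$, the upper limit in the theorem is almost surely at least $m(m+1)/4-\nu/2$. Let $\nu$ decrease to zero along a sequence. By Fubini's theorem, the conclusion holds for almost every fixed value of $\theta$ and of the stage variables. ∎

### 4.4 Proof of Theorem 4

Omit the sensor index. The record times are now nonrandom. Let $\rho$ be the $q$th positive record time and let $\eta$ be the minimizer of $\Lambda_\rho$. Put $u=\eta-\theta$ and
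$$M_\rho=\sum_{k<\rho}\varphi_k\omega_{k+1}=-\nabla\Lambda_\rho(\theta).$$
The function $\Lambda_\rho$ is convex, and $u^{\mathrm T}\nabla\Lambda_\rho(\eta)\le0$. Assumption 3 gives
$$\underline f\sum_{k<\rho}(\varphi_k^{\mathrm T}u)^2\le u^{\mathrm T}\big(\nabla\Lambda_\rho(\eta)-\nabla\Lambda_\rho(\theta)\big)\le u^{\mathrm T}M_\rho.$$
Adding $\|u\|^2\le4\overline\theta^2$ and using $2u^{\mathrm T}M_\rho\le\|u\|_{Q_\rho}^2+\|Q_\rho^{-1/2}M_\rho\|^2$, we get
$$\|u\|_{Q_\rho}^2\le8\overline\theta^2+\|Q_\rho^{-1/2}M_\rho\|^2.$$

Each coordinate of $Q_\rho^{-1/2}M_\rho$ is a combination of the $\omega_{k+1}$ with nonrandom coefficients whose squares sum to at most $1/\underline f$. By the Azuma–Hoeffding inequality, its square exceeds $\log(q+1)/\underline f$ with probability at most $2(q+1)^{-2}$. Also $2^q\le\det Q_\rho$, so $q\le K\log r_{\rho,i}$. By the Borel–Cantelli lemma, there is an almost surely finite $\xi\ge1$ with
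$$\|\eta-\theta\|_{Q_\rho}^2\le K\xi(1+\log\log r_{\rho,i})$$
at all record times of all sensors.

Lemma 2 and Sections 4.1 and 4.2 use Lemma 1 only at record times. Of the normalizer $\log r_{t,i}$, they use only that it is nondecreasing and equals one at $t=0$. The same is true of $1+\log\log r_{t,i}$, so those proofs apply unchanged. ∎

## 5 Examples

Both examples are evaluated analytically. We assume that $\Omega$ and the noise satisfy Assumptions 1 and 3.

**Example 1** In the network simulated in [1], $m=n=3$, and sensor $i$ uses multiples of $\mathbf e_i$ whose norms tend to one. The algorithm of [1] sends nine real numbers per step in each direction of each link, and its error bound is $O(\log t/t)$. Theorems 1 and 2 give the same bound with at most $(3+\varepsilon)\log_2t+O(1)$ bits per link and direction over the first $t$ steps. The variant in Theorem 4 gives $O(\log\log t/t)$ within the same budget.

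**Example 2** Take two connected sensors with $m=2$, $\varphi_{k,1}=\mathbf e_1$ and $\varphi_{k,2}=a_k\mathbf e_2$. The amplitudes $a_k\in[-1,1]$ may be generated by any feedback. Put $h_t=\mathrm e+\sum_{k<t}a_k^2$. Then $\lambda_t$ has the order of $h_t$ and $r_t$ has the order of $t$, so the bound of [1] is $O(\log t/h_t)$.

Every unit vector has a coordinate whose square is at least $1/2$, and $x/\log x$ increases on $[\mathrm e,\infty)$. Hence $\mu_t\ge h_t/(K\log h_t)$, and Theorem 1 gives
$$\|\widetilde\theta_{t,i}\|^2=O(\log h_t/h_t)\quad\text{a.s.}$$
Both estimates converge whenever $\sum_ka_k^2=\infty$, however slowly the series diverges. For $a_k=(k+1)^{-1/2}$ we have $\log r_t/\lambda_t\to1$, so the condition of [1] fails, while our bound is $O(\log\log t/\log t)$.

## 6 Concluding Remarks

Under the assumptions of [1], its convergence rate can be retained, and its excitation condition weakened, with only logarithmically many bits on each link. For one-way links decoded without arrival times, the best leading coefficient is $m(m+1)/4$, in the sense of an infimum.

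Several questions remain open. The constant in our error bound grows as $\varepsilon$ decreases and can be exponential in the depth of the tree, and we have not optimized it. We do not know the best coefficient for interactive schemes, or whether the bound $O(1/\mu_t)$ can be reached while storing a fixed number of matrices.
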